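\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue!80!black,linkcolor=red!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\ensuremath{\mathcal{R}}}
\newcommand{\AAA}{\ensuremath{\mathcal{A}}}
\newcommand{\DWO}{\ensuremath{2\text{-}\mathsf{WO}}}
\newcommand{\MP}{\ensuremath{\mathsf{MP}}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Direct Reduction from \MP(\RR,\DWO) to Minimum Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Chen (2026) showed that reflexive binary relations can be aggregated in polynomial time into a dichotomous weak order with the fewest disagreements, where each voter is charged only for the pairs that she compares.
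  For complete relations, this is the usual median procedure.
  We give a simpler proof.
  A single identity shows that the number of disagreements is the size of a cut in an undirected graph whose nodes are just the alternatives and two terminals.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ voters submits a binary relation on a set~$\AAA$ of $m$ alternatives.
The median procedure~(\MP)~\cite{BM81} selects, from a prescribed class, a relation with the fewest disagreements with the voters.
A \emph{disagreement} between two relations is an ordered pair that belongs to exactly one of them.
We write $a\succ b$ if a relation contains $(a,b)$ but not $(b,a)$, and $a\sim b$ if it contains both; in either case it \emph{compares} $a$ and~$b$.
For example, the weak orders $a\succ b\sim c$ and $b\succ a\sim c$ have the four disagreements $(a,b)$, $(b,a)$, $(c,a)$, and $(c,b)$.

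The complexity of the procedure depends on the output class.
A \emph{dichotomous weak order}~(\DWO) is an ordered partition $(A,B)$ of~$\AAA$, where each class is tied internally and $a\succ b$ for all $a\in A$ and $b\in B$.
The following results are the closest to our topic.
\begin{itemize}
  \item Aggregating linear orders into a linear order is Kemeny's problem, which is NP-hard~\cite{BTT89}.
  So is aggregating unordered bipartitions into an unordered bipartition~\cite{CHS24}.
  \item \citet{Zwi18} solved the case of \DWO{} outputs in polynomial time for a related rule, $(j,2)$-Kemeny.
  Unlike \MP, that rule has no penalty for separating two alternatives that a voter ties.
  \item \citet{Che26} solved the case of \DWO{} outputs for \MP, with the objective~\eqref{eq:cost} below, by a minimum cut in a directed network on $m^2+2$ nodes.
  The network has an auxiliary node for each ordered pair of alternatives, held in place by arcs of very large weight.
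  The proof first restricts attention to cuts that avoid these arcs and then traces the cut through the gadget of a pair in four cases.
\end{itemize}

This note gives a simpler proof of Chen's theorem.
The point is that the cost of a strict preference $a\succ b$ does not couple $a$ and~$b$ at all: the voter pays one unit if $a$ is in the bottom class and, independently, one unit if $b$ is in the top class.
So the number of disagreements is already a cut function, and the auxiliary nodes, the large weights, and the case analysis of the network can all be dropped.
The use of minimum cuts for this problem is due to Chen, and our graph is a contraction of Chen's network (Remark~\ref{rem:chen}).
That strict preferences affect a two-class order only through Borda-type totals also underlies Zwicker's result, and encoding placement and separation costs as a cut is classical~\cite{PR75,Sto77}.

We use the setting of~\cite{Che26}.
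Let $\RR=(R_1,\dots,R_n)$ be a profile of reflexive relations on~$\AAA$, not necessarily transitive or complete.
For distinct $a,b\in\AAA$, let $N(a,b)$ and $E(a,b)$ count the voters with $a\succ b$ and with $a\sim b$, respectively.
Then $\MP(\RR,\DWO)$ is the minimum, over all dichotomous weak orders $(A,B)$, of
\begin{equation}\label{eq:cost}
  \cost(A,B)=\sum_{a\in A,\;b\in B}\bigl(2N(b,a)+E(a,b)\bigr)
  +\sum_{\substack{\{a,b\}\subseteq A\text{ or}\\ \{a,b\}\subseteq B}}\bigl(N(a,b)+N(b,a)\bigr),
\end{equation}
where the second sum is over unordered pairs of distinct alternatives.
This counts each voter's disagreements on the pairs that she compares, and hence all disagreements if the relations are complete.
As in Chen's reduction, $A$ or $B$ may be empty.
Remarks~\ref{rem:nonempty} and~\ref{rem:incomplete} discuss these two conventions.

The only outside result in the proof is the standard one on which Chen also relies: in a graph with $k$ nodes and nonnegative edge weights, a minimum $s$-$t$-cut can be found with $O(k^3)$ arithmetic operations~\cite{GT88}.

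\section{Construction}

Let $G$ be the undirected multigraph on the nodes $\AAA\cup\{s,t\}$ with the following edges.
For each voter and each unordered pair of distinct alternatives that she compares,
\begin{itemize}
  \item a strict preference $a\succ b$ gives the two edges $sa$ and $bt$;
  \item a tie $a\sim b$ gives the edge $ab$.
\end{itemize}
The two rules are shown below.
\begin{center}
\begin{tikzpicture}[v/.style={draw,circle,inner sep=0pt,minimum size=4ex}]
  \node[v] (s) at (0,0) {$s$};
  \node[v] (a) at (1.4,0) {$a$};
  \node[v] (b) at (2.8,0) {$b$};
  \node[v] (t) at (4.2,0) {$t$};
  \draw[thick] (s)--(a);
  \draw[thick] (b)--(t);
  \node at (2.1,-0.8) {$a\succ b$};
  \begin{scope}[xshift=6.8cm]
    \node[v] (s2) at (0,0) {$s$};
    \node[v] (a2) at (1.4,0) {$a$};
    \node[v] (b2) at (2.8,0) {$b$};
    \node[v] (t2) at (4.2,0) {$t$};
    \draw[thick] (a2)--(b2);
    \node at (2.1,-0.8) {$a\sim b$};
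  \end{scope}
\end{tikzpicture}
\end{center}
The $s$-$t$-cuts of~$G$ are exactly the partitions $(A\cup\{s\},B\cup\{t\})$ where $(A,B)$ is a \DWO.
The \emph{size} of a cut is the number of edges between its two sides.

\begin{theorem}\label{thm:main}
  For every \DWO{} $(A,B)$, the cut $(A\cup\{s\},B\cup\{t\})$ of~$G$ has size $\cost(A,B)$.
  Hence, $(A,B)$ minimizes~\eqref{eq:cost} if and only if this cut is minimum, and $\MP(\RR,\DWO)$ and an optimal order can be computed with $O(nm^2+m^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
  Put $x_u=1$ for $u\in A\cup\{s\}$ and $x_u=0$ for $u\in B\cup\{t\}$, so that an edge $uv$ adds $|x_u-x_v|$ to the size of the cut.
  In~\eqref{eq:cost}, a tie $a\sim b$ costs $|x_a-x_b|$, which is what its edge adds.
  A strict preference $a\succ b$ costs $0$, $1$, or $2$ when $x_a-x_b$ is $1$, $0$, or $-1$, respectively.
  That is, it costs
  \[
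    1-(x_a-x_b)=|x_s-x_a|+|x_b-x_t|,
  \]
  which is what its two edges add.
  Summing over all voters and pairs proves the first claim.

  Building~$G$, with parallel edges stored as weights, takes $O(nm^2)$ operations.
  Finding a minimum cut on its $m+2$ nodes takes $O(m^3)$ more.
\end{proof}

This completes the proof.
We end with three remarks on the statement, none of which is used above.

\begin{remark}[Chen's network]\label{rem:chen}
  Theorem~1 of~\cite{Che26} is phrased in terms of the network of that paper, and this form follows as well.
  For each ordered pair $(a,b)$ of distinct alternatives, the network, as drawn there, has a node~$v_{(a,b)}$, arcs $(s,v_{(a,b)})$, $(v_{(a,b)},t)$, and $(a,b)$ of weights $N(a,b)$, $N(b,a)$, and $E(a,b)$, and arcs in both directions between $a$ and $v_{(a,b)}$ of weight $L>(mn)^5$.
  The cut with source side~$\{s\}$ weighs at most $nm^2<L$, so no minimum cut separates $v_{(a,b)}$ from~$a$.
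  Merging each $v_{(a,b)}$ into~$a$ leaves a network in which the weight of every $s$-$t$-cut equals its size in~$G$.
  By Theorem~\ref{thm:main}, the source sides of the minimum cuts of Chen's network are thus exactly the sets
  \[
    \{s\}\cup A\cup\{v_{(a,b)} : a\in A,\ b\in\AAA\setminus\{a\}\}
  \]
  with $(A,B)$ optimal.
  (The statement in~\cite{Che26} lists only the nodes $v_{(a,b)}$ with $b\in B$; those with $b\in A$ must be included too.)
\end{remark}

\begin{remark}[Nonempty classes]\label{rem:nonempty}
  Suppose that $m\ge 2$ and that both classes must be nonempty.
  Fix an alternative~$a$; every feasible order separates it from some~$b$.
  For each $b\ne a$, compute one minimum cut with $a$ merged into~$s$ and $b$ into~$t$, and one with the roles of $a$ and $b$ exchanged.
  By Theorem~\ref{thm:main}, the smallest of these $2(m-1)$ cuts gives an optimal order.
\end{remark}

\begin{remark}[Uncompared pairs]\label{rem:incomplete}
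  If disagreements on uncompared pairs are counted as well, then the problem for incomplete relations is NP-hard, even with two voters.
  Given a simple graph~$H$ on~$\AAA$, let $R_1=\{(a,a):a\in\AAA\}$, and let $R_2$ consist of all pairs $(a,b)$ such that $ab$ is not an edge of~$H$.
  Under any \DWO, a non-edge causes two disagreements in total, while an edge causes two if its ends are separated and four otherwise.
  So the optimal orders are the maximum cuts of~$H$, and finding one is NP-hard~\cite{GJS76}.
  Unless $\mathrm{P}=\mathrm{NP}$, Chen's result for incomplete relations therefore has to be read with the objective~\eqref{eq:cost}, by which that paper defines $\MP(\RR,\DWO)$.
\end{remark}

\end{document}
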